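# Stable Ranks Govern Certified Generalization for DNN-based Smoothed Majority Vote Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Yi and Huang (2025) gave a generalization bound, with a certified radius, for the smoothed Majority Vote classifier of a ReLU network. For depth $n$, width $h$ and layerwise stable ranks $s_i$, its complexity factor is $n^2h\sum_i s_i$, and its radius varies with the test point. We bound the robust error at any prescribed radius and any level of input noise, with the factor $\Gamma=\sum_i s_is_{i+1}$, up to logarithms and with no dependence on the width. The proof rests on a metric entropy bound of order $\Gamma/\varepsilon^2$. This improves the recent $\Gamma/\varepsilon^4$ bound of Shamir (2026) and is new even without smoothing. We also show that $\Gamma/\varepsilon^2$ is optimal up to a factor $\Gamma^{o(1)}$, by building a Reed–Muller decoder into a three-layer network with small spectral norms.

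**Keywords:** Randomized smoothing, Majority vote, Generalization, Certified robustness, Stable rank

## 1 Introduction

Randomized smoothing turns a deep neural network (DNN) into a classifier whose prediction is provably constant on a ball around each input (Cohen et al., 2019). Such a certificate concerns one point. A learner also needs to know whether certificates observed on the training set persist on new data.

Jin, Yi and Huang (2025), henceforth JYH, approached this question through PAC-Bayes, for a classifier that votes over noisy weights and noisy inputs. Their main result (Thm. 3.3 there) leaves room in three directions. Its complexity grows with the width. Its input noise is tied to the very small weight noise. Finally, its radius at a point is one within which the prediction at that point is constant. The loss it bounds is therefore the clean loss, and it does not say how often the radius exceeds a given value.

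For networks without smoothing, Shamir (2026) recently replaced the width factor by products of adjacent stable ranks, at the price of a fourth power of the inverse accuracy. We remove that price and carry the result to certified robustness in three steps.

1. We cover the class of networks by approximating each layer at several resolutions, with many coarse neurons and few accurate ones (Lem. 3.1).
2. We deduce a width-free margin bound for the base network (Thm. 3.2).
3. We extend it to quantiles of the noisy margin, which determine the certified radius (Thm. 3.3).

Our contributions are the following.

- We prove a fixed-radius generalization bound for smoothed Majority Vote classifiers. Up to logarithms, its complexity is no larger than any of those in Tab. 1, and can be smaller by an unbounded factor (Sec. 3).
- We prove a nearly matching lower bound at depth three. It shows that the width factor of earlier bounds can be replaced by a stable rank but cannot simply be deleted (Sec. 4).

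## 2 Preliminaries

**Basic setting.** Inputs lie in $\mathcal X_B=\{x\in\mathbb R^d:\|x\|_2\le B\}$ and labels in $[K]$, with $K\ge2$. The sample $\mathcal S$ consists of $m$ independent draws from a distribution $\mathcal D$. The base network is
$$f_w(x)=W_n\phi(W_{n-1}\cdots\phi(W_1x)),$$
where $\phi$ is the ReLU. The depth $n$ is fixed and the widths are arbitrary. For nonzero matrices put
$$s_i=\frac{\|W_i\|_F^2}{\|W_i\|_2^2},\qquad s_{n+1}=1,\qquad \Lambda=\prod_{i=1}^n\|W_i\|_2,\qquad \Gamma=\sum_{i=1}^n s_is_{i+1}.$$
The letters $C,c$ denote positive absolute constants that may change between occurrences. The standard Gaussian distribution function is $\Phi$.

**Margin loss.** Let $\operatorname{mar}(z,y)=z[y]-\max_{j\ne y}z[j]$. This is $2$-Lipschitz in $z$ for the sup norm. Set
$$\mathcal L_\gamma(f_w)=\mathbb P_{\mathcal D}[\operatorname{mar}(f_w(x),y)\le\gamma],$$
and let $\widehat{\mathcal L}_\gamma(f_w)$ be its empirical version.

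**Smoothed Majority Vote classifier.** Let $v\sim\mathcal N(0,\sigma^2I)$. Let $u$ be an independent weight perturbation, whose law may depend on $\mathcal S$. The classifier is
$$\mathcal G(x)=\arg\max_k\ \mathbb P_{u,v}[\operatorname{mar}(f_{w+u}(x+v),k)>0].$$
Its signed certified radius at margin $\gamma$ is
$$\rho_\gamma(x,y)=-\sigma\Phi^{-1}(\pi_\gamma(x,y)),\qquad \pi_\gamma(x,y)=\mathbb P_{u,v}[\operatorname{mar}(f_{w+u}(x+v),y)\le\gamma].$$

**Lemma 2.1** (Cohen et al., 2019, Thm. 1, for a random base classifier). *If $\rho_0(x,y)>r\ge0$, then $\mathcal G(x+e)=y$ whenever $\|e\|_2\le r$.*

We compare the robust error with the fraction of training points that lack a certificate:
$$\mathcal L^{\rm rob}_r(\mathcal G)=\mathbb P_{\mathcal D}[\exists e:\|e\|_2\le r,\ \mathcal G(x+e)\ne y],\qquad 
\widehat{\mathcal L}_{\gamma,r}(\mathcal G)=\frac1m\sum_{(x,y)\in\mathcal S}\mathbf 1[\rho_\gamma(x,y)\le r].$$

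## 3 Main results

### 3.1 Sketch

> At any prescribed radius $r$, with high probability,
> $$\mathcal L_r^{\rm rob}(\mathcal G)\le\widehat{\mathcal L}_{\gamma,r}(\mathcal G)+\widetilde O\!\left(\frac{\Lambda(B+\sigma\sqrt d)}{\gamma}\sqrt{\frac{\sum_i s_is_{i+1}}{m}}\right),$$
> provided the weight noise rarely moves the output by a fixed fraction of $\gamma$.

Here $B+\sigma\sqrt d$ is the size of a noisy input. The hidden factor is polylogarithmic in $m$, $K$ and $1/\Phi(-r/\sigma)$.

### 3.2 Elaboration

For $G\ge1$, let $\mathcal F_G$ be the set of $n$-layer networks that admit budgets $\bar s_i\ge1$, with $\bar s_{n+1}=1$, such that
$$\|W_i\|_2\le1,\qquad\|W_i\|_F^2\le\bar s_i,\qquad\sum_i\bar s_i\bar s_{i+1}\le G.$$
We regard a network as the scalar function $(x,k)\mapsto f_w(x)[k]$ on $\mathcal X_1\times[K]$.

**Lemma 3.1.** *For every finitely supported probability measure $\mu$ on $\mathcal X_1\times[K]$ and every $\varepsilon\in(0,1]$, the class $\mathcal F_G$ has an $\varepsilon$-cover in $L_2(\mu)$ of log-cardinality at most*
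$$C\,\frac{G}{\varepsilon^2}\,\ln^2\frac2\varepsilon\,\ln\frac{2n}\varepsilon .$$

**Sketch of proof.** At resolution $t$, a neuron of layer $i$ is approximated in a space of dimension about $2^ts_i$. We sample about $2^{-t}s_{i+1}/\varepsilon^2$ of the differences between consecutive resolutions. Each resolution then costs about $s_is_{i+1}/\varepsilon^2$ parameters. As in Shamir (2026), the sampling variance is charged to the squared norm that the layers destroy, which totals about one. See App. B.2. $\square$

**Theorem 3.2.** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $w$ and all $\gamma>0$,*
$$\mathcal L_{\gamma/4}(f_w)\le\widehat{\mathcal L}_{3\gamma/4}(f_w)+C\sqrt{\frac{\widehat{\mathcal L}_{3\gamma/4}(f_w)\,\Omega_0}{m}}+C\frac{\Omega_0}m,
\qquad \Omega_0=\frac{\Gamma\Lambda^2B^2}{\gamma^2}\ln^5(2Km)+\ln\frac1\delta .$$

**Sketch of proof.** Lem. 3.1 bounds the fat-shattering dimension, and hence the sup-norm covering numbers. See App. B.3. $\square$

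We now state the main theorem. Fix $\sigma>0$ and $r\ge0$, and put
$$\ell=\ln(2Km)+r^2/\sigma^2,\qquad B_\sigma=B+\sigma\sqrt{d+\ell}.$$
Call $u$ *$\gamma$-stable at $w$* if, for every $x\in\mathcal X_B$,
$$\mathbb P_{u,v}\Big[\|f_{w+u}(x+v)-f_w(x+v)\|_\infty>\frac\gamma{16}\Big]\le\eta:=\frac1{50}\min\Big\{1,\frac{\gamma}{\Lambda\sigma}\Big\}e^{-(1+r/\sigma)^2/2}.\tag{1}$$
Both networks in (1) receive the same noisy input, so the input noise itself may change the output arbitrarily. Ordinary randomized smoothing, where $u=0$, always satisfies (1).

**Theorem 3.3.** *Fix $\sigma>0$, $r\ge0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $w$, all $\gamma>0$ and all $u$ that are $\gamma$-stable at $w$,*
$$\mathcal L^{\rm rob}_r(\mathcal G)\le\mathbb P_{\mathcal D}[\rho_0\le r]\le\widehat{\mathcal L}_{\gamma,r}(\mathcal G)+C\sqrt{\frac{\widehat{\mathcal L}_{\gamma,r}(\mathcal G)\,\Omega}{m}}+C\frac\Omega m,
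\qquad\Omega=\frac{\Gamma\Lambda^2B_\sigma^2}{\gamma^2}\,\ell^5+\ln\frac1\delta .$$

**Sketch of proof.** Certification at radius $r$ is decided by the $\Phi(-r/\sigma)$-quantile of the noisy margin. Gaussian isoperimetry makes this quantile insensitive to small errors in probability. We can therefore absorb $u$ and replace $v$ by finitely many samples. See App. B.4. $\square$

Write $\varepsilon=\gamma/(\Lambda B)$, with $B$ enlarged to the size of a noisy input when there is smoothing. Substituting the noise variance chosen by JYH into their complexity term gives
$$2^{16}\,n^2h\ln(8nh)\,\frac{\Lambda^2(B+\sigma\sqrt{\tau_d})^2}{\gamma^2}\sum_is_i,$$
where $\tau_d\asymp d$ is a chi-square quantile. This is the first row of Tab. 1.

**Table 1.** Complexity terms without logarithms. Here $b_i$ is the sum of the row norms of $W_i$, divided by $\|W_i\|_2$.

| Source | Complexity |
|---|---|
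| JYH; Neyshabur et al. (2018) | $n^2h\sum_is_i/\varepsilon^2$ |
| Bartlett et al. (2017), zero reference matrices | $(\sum_ib_i^{2/3})^3/\varepsilon^2$ |
| Golowich et al. (2018), $m^{-1/2}$ rate | $n\prod_is_i/\varepsilon^2$ |
| Shamir (2026) | $\Gamma/\varepsilon^4$ |
| Thms. 3.2 and 3.3 | $\Gamma/\varepsilon^2$ |

Since $1\le s_i\le\min\{h,b_i\}$, we have $\Gamma\le h\sum_is_i$, $\Gamma\le\sum_ib_i^2$ and $\Gamma\le n\prod_is_i$. If all stable ranks equal $s$, the gain over JYH is a factor $n^2h/s$.

**Remark 1 (the losses of JYH).** Their Lem. 3.1 assumes that $\sup_x\|f_{w+u}(x+v)-f_w(x)\|_\infty<\gamma/8$ with probability at least $1/2$. Take this probability strictly above $1/2$, to exclude tied votes. A base margin above $\gamma/4$ then forces a correct vote, and a base margin at most $3\gamma/4$ forces an error of their binary margin-$\gamma$ vote. So under that hypothesis, Thm. 3.2 gives their inequality, for their losses, with complexity $\Omega_0$.

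We do not use their verification of the hypothesis. It relies on a bound for $\|f_{w+u}(x+v)-f_w(x)\|_2$ that vanishes at $u=0$, and so omits the direct effect of $v$.

**Remark 2 (Gaussian posteriors).** Suppose all dimensions are at most $h$, every $\|W_i\|_2$ equals $\beta$, and $u\sim\mathcal N(0,\sigma_u^2I)$. Wherever Thm. 3.3 is nontrivial, (1) holds if
$$\sigma_u\le \frac{c\gamma}{n\beta^{n-1}B_\sigma\sqrt{h+\ell}}.$$
Up to logarithms, this is the weight noise used by JYH. To check it, note that $\ln(n/\eta)\le C\ell$ by (9) below. So with probability $1-\eta$ we have $\|x+v\|_2\le CB_\sigma$, and all layer perturbations satisfy $\|U_i\|_2\le C\sigma_u\sqrt{h+\ell}\le\beta/n$. The output then moves by at most $e\|x+v\|_2\beta^{n-1}\sum_i\|U_i\|_2\le\gamma/16$ (Neyshabur et al., 2018, Lem. 2).

## 4 Limits of spectral regularization

One might hope that, once spectral norms are controlled, the sum $\sum_i s_i$ would suffice. This fails at depth three.

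**Theorem 4.1.** *Let $R$ be sufficiently large, let $\zeta=\exp(C\sqrt{\ln R\,\ln\ln R})=R^{o(1)}$, and let $0<\varepsilon\le1/\zeta$. Consider three-layer ReLU networks with hidden widths at most $R$ and spectral norms at most $1$, so that $\Lambda\le1$ and $\Gamma\le3R^2$. For some $d\le R/\varepsilon^2$ the following hold.*

*(a) There are at least $R^2/(\zeta\varepsilon^2)$ points $x_j\in\mathcal X_1$ such that every choice of signs $y_j$ is realized by a scalar-output network $F$ with $y_jF(x_j)\ge\varepsilon$. Only $W_1$ depends on the signs.*

*(b) Let $u=0$, $0<\sigma\le\varepsilon/(8\sqrt R)$ and $0\le r\le\varepsilon/4$. For every $m$ there is a distribution with two labels such that, with probability at least $1/16$, some network with outputs $(F,0)$ satisfies*
$$\mathcal L_r^{\rm rob}(\mathcal G)\ge\widehat{\mathcal L}_{\varepsilon/2,r}(\mathcal G)+\frac18\min\Big\{1,\frac{R}{\varepsilon\sqrt{\zeta m}}\Big\}.$$

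**Sketch of proof.** The columns of $W_1$ store Fourier transforms of Reed–Muller codewords, each holding $R^{1-o(1)}$ labels. A label is read by summing a codeword along lines in one direction. In the Fourier basis this only requires deleting coordinates, which one ReLU layer can do. The second layer reduces the sums modulo a prime. See App. B.5. $\square$

Thus $\Gamma/\varepsilon^2$ is optimal up to $\Gamma^{o(1)}$. Taking $\varepsilon=1/\zeta$ shows more. One cannot replace $\Gamma$ by $\Gamma^{1-c}$, nor $h$ by $h^{1-c}$ in the first row of Tab. 1, even in exchange for any fixed power of $1/\varepsilon$.

**Remark 3.** Daniely and Granot (2024) proved a two-layer bound that is quadratic in $B$ and in the Frobenius distance from a reference matrix of bounded spectral norm, and polylogarithmic in the width. They asked about deeper networks. No bound of that form holds at depth three. Take $0,W_2,W_3$ as references, so that the squared distance is at most $R$. At $\varepsilon=1/\zeta$, such a bound would give $R^{1+o(1)}$, whereas $R^{2-o(1)}$ points are shattered.

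## 5 Conclusion

Certificates at a prescribed radius generalize at a rate governed by products of adjacent stable ranks. For each fixed depth of at least three and a common bound on the stable ranks, this rate is nearly optimal, since identity layers can be inserted into Thm. 4.1. We have not shown that the linear growth of $\Gamma$ with depth is necessary, and the factor $R^{o(1)}$ between our bounds remains. Constants and logarithms are not optimized, and we make no claim of numerically nonvacuous bounds for trained networks.

## Appendix A. Discussion of related work

**Norm-based bounds.** Bartlett et al. (2017) and Neyshabur et al. (2018) introduced spectrally normalized bounds, and Yi et al. (2026) refine the PAC-Bayesian version with anisotropic posteriors. Golowich et al. (2018) avoid the width through a product of Frobenius norms. The lower bounds of Golowich et al. (2018) and Neyshabur et al. (2019) give sample complexity linear in the width under spectral constraints. Thm. 4.1 is nearly quadratic in the width.

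The closest work is Shamir (2026), which identified the sum of adjacent products. Our proof shares his principal component reduction of the input and his sampling of neurons by outgoing norm. We take from him the idea of treating the top singular directions separately, so that the variance telescopes over the layers. Telescoping over accuracies is the multilevel Monte Carlo idea (Giles, 2008), which Daniely and Granot (2024) used for two layers. The new step is to pass a whole chain of approximating subspaces from one layer to the next while contracting its error. Shamir's theorem is width-free for all coordinatewise $1$-Lipschitz activations vanishing at zero. In that generality our lemma incurs a logarithm of the width (Remark 4).

Decoding a polynomial from its values on lines is standard in the theory of locally decodable codes (Yekhanin, 2012). Our contribution in Thm. 4.1 is its implementation with small spectral norms.

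**Robust generalization.** Viallard et al. (2021) bound averaged adversarial risks of majority votes. Xiao et al. (2023) bound the worst-case adversarial risk of a deterministic network, with the width factor of Neyshabur et al. (2018). Those losses differ from the certified loss treated here. The pointwise certificate we use is due to Cohen et al. (2019).

## Appendix B. Proofs

### B.1 Cited tools

Write $N_\infty(\mathcal F,\varepsilon,N)$ for the largest sup-norm covering number of $\mathcal F$ on $N$ points, and $\operatorname{fat}_\varepsilon$ for the fat-shattering dimension.

**(F1) Sudakov's inequality** (Ledoux and Talagrand, 1991). If $\sum_j\|\Psi_j\|_{L_2(\mu)}^2\le b^2$, then $\{\sum_jM_j\Psi_j:\|M\|_2\le a\}$ has an $\varepsilon$-cover in $L_2(\mu)$ of log-cardinality at most $Ca^2b^2/\varepsilon^2$.

**(F2) Column selection** (Guruswami and Sinop, 2012). For any matrix and any $q\ge k$, projection onto the span of some set of at most $q$ columns has squared Frobenius error at most $\frac{q+1}{q+1-k}$ times that of the best rank-$k$ approximation.

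**(F3) Sup-norm covers** (Alon et al., 1997; Anthony and Bartlett, 1999, Thm. 12.8). For a $[-1,1]$-valued class and $\varepsilon\le1$,
$$\ln N_\infty(\mathcal F,\varepsilon,N)\le C(1+\operatorname{fat}_{\varepsilon/4}\mathcal F)\ln^2(2N/\varepsilon).$$

**(F4) Relative margin bound** (Bartlett, 1998; Cortes et al., 2021). Fix a class $\mathcal Q$ of real functions of $(x,y)$, a threshold $t$ and a gap $g>0$. Put $E=\ln N_\infty(\mathcal Q,g/2,2m)+\ln(4/\delta)$. With probability at least $1-\delta$, every $q\in\mathcal Q$ satisfies
$$\mathbb P_{\mathcal D}[q\le t]\le\hat P+C\sqrt{\hat PE/m}+CE/m,\qquad \hat P=\mathbb P_{\mathcal S}[q\le t+g].$$

**(F5) Gaussian isoperimetry** (Ledoux and Talagrand, 1991). If $g$ is $\lambda$-Lipschitz and $\mathbb P[g(v)\le t]\ge\Phi(b)$, then $\mathbb P[g(v)\le t+e]\ge\Phi(b+e/(\lambda\sigma))$ for all $e\ge0$.

**(F6) Matrix Chernoff** (Tropp, 2015, Thm. 5.1.1). Independent $N\times N$ matrices with $0\preceq X_j\preceq bI$ satisfy $\mathbb E\|\sum_jX_j\|_2\le2\|\sum_j\mathbb EX_j\|_2+b\ln N$.

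### B.2 Proof for Lem. 3.1

Let $\mathcal H=L_2(\mu)$, a finite-dimensional space. For $z\in\mathcal H^h$ write $\|z\|^2=\sum_j\|z_j\|^2$. Projections onto subspaces of $\mathcal H$ act on each coordinate, while matrices mix coordinates.

Rounding the budgets up to integers increases $\sum_i\bar s_i\bar s_{i+1}$ by at most a factor $4$. There are at most $2^{4G}$ resulting sequences, so it suffices to cover the networks with one fixed sequence of integer budgets. Networks with a zero matrix compute zero and may be ignored.

Let $T\ge1$ be the least integer with $(T+1)2^T\ge84/\varepsilon^2$, and put
$$L=T+1,\qquad\nu=\frac1{L2^T}\le\frac14,\qquad\alpha=\frac\nu n.$$
Then $L2^T\le C/\varepsilon^2$ and $L\le C\ln(2/\varepsilon)$.

An *$s$-flag* $U$ is a chain of subspaces $U_0\subseteq\dots\subseteq U_T\subseteq\mathcal H$ with $\dim U_t\le300Ls2^t$. Writing $P_t$ for the orthogonal projection onto $U_t$, define
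$$\mathcal E(z;U)=\sum_{t=0}^T2^t\|z-P_tz\|^2.$$

**Lemma B.1 (one layer).** *For every $s$-flag $U$ and integer $s'\ge1$, there is a family of at most $\exp(CL^32^Tss'\ln(4/\alpha))$ $s'$-flags with the following property.*

*Let $h,h'$ be arbitrary. Let $z\in U_T^h$ have $\|z\|\le1$, and let $W\in\mathbb R^{h'\times h}$ satisfy $0<\|W\|_2\le1$ and $\|W\|_F^2\le s'$. Put*
$$\Delta=\|z\|^2-\|W\phi(z)\|^2,\qquad\Theta=\mathcal E(z;U)+\Delta+2^{T+1}\alpha^2.$$
*Then there are a random flag $U'$ in the family and a random $Y\in(U_T')^{h'}$ such that*
$$\|\mathbb EY-W\phi(z)\|\le\alpha,\qquad\mathbb E\|Y-\mathbb EY\|^2\le\frac{\nu\Theta}8,\qquad\mathbb E\,\mathcal E(Y;U')\le\frac\Theta2.\tag{2}$$

We first deduce Lem. 3.1. Let $z^1=W_1x$ and $z^{i+1}=W_{i+1}\phi(z^i)$ be the true preactivations. All have norm at most $1$.

**The first layer.** Let $o_1,o_2,\dots$ be orthonormal eigenvectors of $\mathbb E_\mu xx^\top$, ordered by decreasing eigenvalue. The functions $\langle o_j,x\rangle$ are orthogonal in $\mathcal H$, with squared norms at most $1/j$. Let $U^1_t$ be the span of the first $L\bar s_12^t$ of them, or of all of them if there are fewer. This flag does not depend on the weights, and
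$$\|z^1-P_tz^1\|^2\le\frac{\|W_1\|_F^2}{L\bar s_12^t}\le\frac{2^{-t}}L.$$
So $\tilde z^1=P_Tz^1$ satisfies $\|\tilde z^1-z^1\|^2\le\nu$ and $\mathcal E(\tilde z^1;U^1)\le1$.

**The later layers.** Given $(U^i,\tilde z^i)$, apply Lem. B.1 with $W=W_{i+1}$. Set $U^{i+1}=U'$ and $\tilde z^{i+1}=Y/\max\{1,\|Y\|\}$. This projection onto the unit ball does not increase the norm, the value of $\mathcal E$, or the distance to $z^{i+1}$.

Let $\mathcal E_i,\Delta_i,\Theta_i$ be the expectations of the corresponding quantities at layer $i$. Put $N_i=\mathbb E\|\tilde z^i\|^2$ and $D_i=\mathbb E\|\tilde z^i-z^i\|^2$. Condition on the earlier layers and split each second moment into squared mean and variance. Since $z\mapsto W_{i+1}\phi(z)$ is $1$-Lipschitz and $\|\tilde z^i-z^i\|\le2$, (2) gives
$$N_{i+1}\le N_i-\Delta_i+3\alpha+\frac{\nu\Theta_i}8,\qquad D_{i+1}\le D_i+5\alpha+\frac{\nu\Theta_i}8,\qquad\mathcal E_{i+1}\le\frac{\Theta_i}2.$$
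Let $\Sigma=\sum_{i<n}\Theta_i$. Summing over the layers,
$$\sum_{i<n}\mathcal E_i\le1+\frac\Sigma2,\qquad\sum_{i<n}\Delta_i\le1+3\nu+\frac{\nu\Sigma}8,\qquad n2^{T+1}\alpha^2\le\nu.$$
Hence $\Sigma\le3+\Sigma/2+\Sigma/32$, so $\Sigma\le8$. It follows that $D_n\le7\nu$ and $\mathcal E_n\le4$. By Markov's inequality, some outcome satisfies
$$\|\tilde z^n-z^n\|^2\le21\nu\le\varepsilon^2/4,\qquad\mathcal E(\tilde z^n;U^n)\le12.\tag{3}$$
Over all networks, the logarithm of the number of possible flags $U^n$ is at most
$$CL^32^TG\ln(4/\alpha)\le CG\varepsilon^{-2}\ln^2(2/\varepsilon)\ln(2n/\varepsilon).\tag{4}$$

**The output.** Put $\tilde f(x,k)=\tilde z^n_k(x,k)$. By (3), this is within $\varepsilon/2$ of the network in $\mathcal H$. For each possible $U^n$, fix an orthonormal basis $(\psi_j)$ of $U^n_T$ by extending bases along the flag. Let $t(j)$ be the level at which $\psi_j$ enters. Then $\tilde f=\sum_{k,j}M_{kj}\Psi_{kj}$, where
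$$M_{kj}=2^{t(j)/2}\langle\tilde z^n_k,\psi_j\rangle,\qquad\Psi_{kj}(x,k')=2^{-t(j)/2}\,\mathbf 1[k=k']\,\psi_j(x,k').$$
We have
$$\|M\|_F^2\le1+2\mathcal E(\tilde z^n;U^n)\le25,\qquad\sum_{k,j}\|\Psi_{kj}\|^2=\sum_j2^{-t(j)}\le300L^2\bar s_n.$$
By (F1), the functions $\tilde f$ belonging to one flag have an $\varepsilon/2$-cover of log-cardinality $CL^2\bar s_n/\varepsilon^2$. Together with (4), this proves Lem. 3.1. $\square$

**Proof of Lem. B.1.**

*Step 1: rounding.* Fix an $\alpha$-net of the unit sphere of each $U_t$ and add $0$ to it. It can be chosen with at most $(4/\alpha)^{300Ls2^t}$ points. Let $g_{t,j}$ be $\|P_tz_j\|$ times a net point nearest to the direction of $P_tz_j$, or $0$ if $P_tz_j=0$. Then $\|g_t-P_tz\|\le\alpha$. By orthogonality,
$$\beta_t:=\|z-g_t\|^2\le\|z-P_tz\|^2+\alpha^2.$$
Put $a_t=\phi(g_t)$. By positive homogeneity, the span of $a_{t,j}$ is determined by the net point. Since $P_Tz=z$, we have $\|Wa_T-W\phi(z)\|\le\alpha$.

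*Step 2: the coarsest level.* Let $\Pi$ project $\mathbb R^h$ onto the right singular vectors of $W$ whose squared singular value exceeds $1/2$. Its rank is at most $2s'$, and
$$\|(I-\Pi)\phi(z)\|^2\le2\big(\|\phi(z)\|^2-\|W\phi(z)\|^2\big)\le2\Delta.$$
View $a_0$ as a matrix with columns $a_{0,j}\in\mathcal H$. Then $\Pi a_0$ is an approximation of rank at most $2s'$. By (F2), some set of at most $4s'$ columns spans a space $V$ such that $e_0:=a_0-P_Va_0$ satisfies
$$\|e_0\|^2\le2\|(I-\Pi)a_0\|^2\le8\Delta+4\beta_0.$$
For $t\ge1$ put $e_t=a_t-a_{t-1}$, so that $\|e_t\|^2\le2\beta_t+2\beta_{t-1}$. Then
$$a_T=P_Va_0+\sum_{t=0}^Te_t,\qquad\sum_{t=0}^T2^t\|e_t\|^2\le8\Delta+8\sum_{t=0}^T2^t\beta_t\le8\Theta.\tag{5}$$

*Step 3: sampling.* Let $c_j$ be the columns of $W$. Draw independent indices $J_{t,k}$ with law $p_j=\|c_j\|_2^2/\|W\|_F^2$. For $0\le l,t\le T$ put $q_{lt}=\lceil64Ls'2^{l-t}\rceil$, and define
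$$Y_l=WP_Va_0+\sum_{t=0}^T\frac1{q_{lt}}\sum_{k\le q_{lt}}\frac{c_{J_{t,k}}\,e_{t,J_{t,k}}}{p_{J_{t,k}}}.$$
A single sampled term at level $t$ has mean $We_t$ and second moment at most $s'\|e_t\|^2$. By (5),
$$\mathbb EY_l=Wa_T,\qquad\mathbb E\|Y_l-Wa_T\|^2\le\sum_t\frac{s'\|e_t\|^2}{q_{lt}}\le\frac{2^{-l}\Theta}{8L}.\tag{6}$$
Taking $Y=Y_T$ gives the first two claims of (2).

*Step 4: the next flag.* Let $U'_l$ be spanned by $V$ and the functions $a_{t,J_{t,k}}$ and $a_{t-1,J_{t,k}}$, for $t\le T$ and $k\le q_{lt}$, where $a_{-1}=0$. These spaces are nested, and
$$\dim U_l'\le4s'+2(128Ls'2^l+L)\le300Ls'2^l.$$
Every coordinate of $Y_l$ lies in $U'_l$. So (6) gives
$$\mathbb E\|Y-P_l'Y\|^2\le\mathbb E\|Y_T-Y_l\|^2\le\frac{2^{-l}\Theta}{2L}.$$
Multiplying by $2^l$ and summing over the $L$ values of $l$ proves the third claim.

*Step 5: counting.* The flag $U'$ is determined by the ordered list of net points of the selected functions. After padding the part for $V$ with zeros, this list has a fixed format, with at most $128Ls'2^{T-t}$ entries from the level-$t$ net. Neither the indices $J_{t,k}$ nor the coefficients need to be recorded. The logarithm of the number of lists is at most
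$$\sum_{t=0}^T128Ls'2^{T-t}\cdot300Ls2^t\ln(4/\alpha)\le CL^32^Tss'\ln(4/\alpha).\qquad\square$$

**Remark 4.** Homogeneity was used only in Step 1. For any fixed coordinatewise $1$-Lipschitz activation vanishing at $0$, and widths at most $h$, round each $P_tz_j$ to an $(\alpha/\sqrt h)$-net of the unit ball of $U_t$ instead. Lem. 3.1 then holds with $\ln(2nh/\varepsilon)$ as its last factor.

### B.3 Proof for Thm. 3.2

Suppose $\mathcal F_G$ shatters $N$ pairs $(x,k)$ at scale $\varepsilon$, and let $\mu$ be uniform on them. By the Gilbert–Varshamov bound, there are at least $e^{N/8}$ sign patterns at pairwise Hamming distance at least $N/4$. The corresponding functions are $\varepsilon$-separated in $L_2(\mu)$. Lem. 3.1 at radius $\varepsilon/3$ gives $N\le CG\varepsilon^{-2}\ln^3(2n/\varepsilon)$. Since $n\le G$ whenever the class is nonempty, (F3) yields, for all $N$ and $\varepsilon\le1$,
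$$\ln N_\infty(\mathcal F_G,\varepsilon,N)\le CG\varepsilon^{-2}\ln^5(2GN/\varepsilon).\tag{7}$$

The theorem is trivial if $\Gamma\Lambda^2B^2/\gamma^2>m$. It is also trivial if $\gamma>4\Lambda B$, because the empirical loss is then $1$. Otherwise choose a power of two $G\in[\Gamma,2\Gamma)$, and $\theta=B2^{-j}\in[\gamma/(4\Lambda),\gamma/(2\Lambda))$ with $j$ an integer. Then $G\le32m$ and $1\le2^j\le4\sqrt m$, so at most $C\ln^2(2m)$ pairs $(G,\theta)$ occur.

By homogeneity, $f_w/\Lambda\in\mathcal F_G$. For each pair, apply (F4) to the margins of the networks in $\mathcal F_G$, with threshold $\theta$ and gap $\theta/2$. The covering number is bounded by (7) with $N=2mK$ and $\varepsilon=\theta/(8B)$. Since $\Lambda\theta\ge\gamma/4$ and $3\Lambda\theta/2<3\gamma/4$, a union bound over the pairs finishes the proof. $\square$

### B.4 Proof for Thm. 3.3

The first inequality is Lem. 2.1. For the second, put $a=r/\sigma$ and $\kappa=\Phi(-a)\le1/2$. Then $\rho_\gamma\le r$ is equivalent to $\pi_\gamma\ge\kappa$. For a network $f$ and a point $(x,y)$, let
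$$F(t)=\mathbb P_v[\operatorname{mar}(f(x+v),y)\le t],\qquad q_f(x,y)=\inf\{t:F(t)\ge\kappa\}.$$

**Step 1: stability of the quantile.** If $f$ is $\lambda$-Lipschitz and $e>0$, then
$$F(q_f+e)\ge\kappa+\tau,\qquad F(q_f-e)\le\kappa-\tau,\qquad\tau=\min\Big\{1,\frac e{2\lambda\sigma}\Big\}\Phi'(1+a).\tag{8}$$
Indeed, (F5) gives $F(q_f+e)\ge\Phi(-a+e/(2\lambda\sigma))$. It also gives $F(q_f-e)\le\Phi(-a-e/(2\lambda\sigma))$, since otherwise $F$ would reach $\kappa$ strictly before $q_f$. Now use that $\Phi'\ge\Phi'(1+a)$ on $[-a-1,-a+1]$.

**Step 2: removing the weight noise.** Apply (8) with $f=f_w$, $\lambda=\Lambda$ and $e=\gamma/8$. Then $\tau>\eta$, because $16\sqrt{2\pi}<50$. By (1), the weight noise changes the margin by more than $\gamma/8$ with probability at most $\eta$. Therefore:

- (i) If $q_{f_w}>\gamma/4$, then $\pi_0\le F(\gamma/8)+\eta<\kappa$, so $\rho_0>r$.
- (ii) If $q_{f_w}\le3\gamma/4$, then $\pi_\gamma\ge F(7\gamma/8)-\eta>\kappa$, so $\rho_\gamma\le r$.

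It thus suffices to bound $\mathbb P_{\mathcal D}[q_{f_w}\le\gamma/4]$ in terms of $\mathbb P_{\mathcal S}[q_{f_w}\le3\gamma/4]$.

Since $\|v\|_2\le\sigma\sqrt{2d}$ with probability at least $1/2$, we have $q_{f_w}\le3\Lambda B_\sigma$. So if $\gamma>4\Lambda B_\sigma$, the empirical loss is $1$ by (ii). The theorem is also trivial if $\Gamma\Lambda^2B_\sigma^2/\gamma^2>m$. We may therefore assume
$$m^{-1/2}\le\frac\gamma{\Lambda B_\sigma}\le4,\qquad n\le\Gamma\le16m.\tag{9}$$
Choose $G$ and $\theta=B_\sigma2^{-j}$ as in App. B.3, with $B_\sigma$ in place of $B$.

**Step 3: covering the quantiles.** We claim that $\mathcal Q=\{q_f:f\in\mathcal F_G\}$, as a class on $\mathcal X_B\times[K]$, satisfies
$$\ln N_\infty(\mathcal Q,\theta/4,2m)\le CG(B_\sigma/\theta)^2\ell^5.\tag{10}$$
Fix $2m$ points $(x_i,y_i)$. Take a maximal set of networks $f_1,\dots,f_M\in\mathcal F_G$ whose quantile vectors on these points are more than $\theta/4$ apart in the sup norm. It is enough to bound $\ln M$.

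Markov's inequality gives $\mathbb P[\|v\|_2>\sigma\sqrt{2d/\kappa}]\le\kappa/2$. Hence $|q_f|\le3B_\sigma/\sqrt\kappa$. As $\kappa\ge e^{-C\ell}$, a grid gives the crude bound $\ln M\le Cm\ell$.

Use (8) with $\lambda=1$ and $e=\theta/16$. Since $\theta/\sigma\ge2^{-j}\ge1/(4\sqrt m)$, we have $\tau\ge e^{-C\ell}$. Draw $N=\lceil\tau^{-2}\ln(16mM)\rceil$ independent copies $v_1,\dots,v_N$ of $v$. Note that $\ln N\le C\ell$. Let $\hat q_f$ be the $\kappa$-quantile of the margin under their empirical law.

By (8) and Hoeffding's inequality, $|\hat q_f-q_f|\le\theta/16$ for all $M$ networks and all $2m$ points, except with probability $4mMe^{-2N\tau^2}<1/2$. By Gaussian concentration, all $\|v_k\|_2$ are at most $\sigma(\sqrt d+\sqrt{2\ln 2N})$ with probability at least $1/2$. Fix an outcome in which both events hold. All the points $x_i+v_k$ then have norm at most $CB_\sigma$.

The empirical quantile vectors are more than $\theta/8$ apart. An empirical quantile is $1$-Lipschitz in the sup norm of the underlying values. So any two of the networks differ by more than $\theta/16$ in some output coordinate at some point $x_i+v_k$. Rescale these points into the unit ball and apply (7) on $2mNK$ pairs, with $\varepsilon=c\theta/B_\sigma$. This proves (10).

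**Step 4: conclusion.** Apply (F4) to $\mathcal Q$ with threshold $\theta$ and gap $\theta/2$, and take a union bound over the pairs $(G,\theta)$. Since $q_{f_w/\Lambda}=q_{f_w}/\Lambda$, the theorem follows from (i), (ii) and (10). $\square$

### B.5 Proof for Thm. 4.1

**Parameters.** Let $k=\lfloor\sqrt{\ln R/\ln\ln R}\rfloor$ and $X=(R/2)^{1/(k+2)}$. Choose a prime $p\in[X/2,X]$ and put $N=p^k$. For large $R$,
$$p\ge2k+1\ge5,\qquad\frac R{2^{k+3}p^2}\le N\le\frac R{2p^2},\qquad\max\{p,k^k\}\le e^{\sqrt{\ln R\ln\ln R}}.\tag{11}$$

**The code.** The homogeneous polynomials of degree $p-1$ on $\mathbb F_p^k$ form a space of dimension
$$D=\binom{p+k-2}{k-1}\ge\frac N{pk^k}.$$
A polynomial of degree below $p$ is determined by its values. So there are points $t_1,\dots,t_D$ on which the values of such a polynomial can be prescribed freely.

Let $J=\lfloor N/(120p^6\varepsilon)^2\rfloor$. We have $J\ge N$ if the constant in $\zeta$ is large enough. Given signs $y_{ji}$ for $j\le J$ and $i\le D$, choose homogeneous polynomials $P_j$ of degree $p-1$ with $P_j(t_i)=0$ if $y_{ji}=1$, and $P_j(t_i)=1$ otherwise.

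In $\mathbb F_p$, the sum $\sum_\lambda\lambda^e$ is $0$ for $0\le e<p-1$ and is $-1$ for $e=p-1$. Hence, for any polynomial $Q_j$ of degree at most $p-2$,
$$\sum_{\lambda\in\mathbb F_p}(P_j+Q_j)(a+\lambda t)=-P_j(t)\qquad\text{for all }a,t\in\mathbb F_p^k.\tag{12}$$
Let $c_j\in\mathbb Z^N$ list the values of $P_j+Q_j$, represented in $[-(p-1)/2,(p-1)/2]$.

**Flattening the spectrum.** Let $H$ be the orthogonal Hartley matrix,
$$H_{\xi a}=N^{-1/2}(\cos+\sin)\big(2\pi\langle\xi,a\rangle/p\big),$$
and let $A$ be the matrix with columns $Hc_j$. We claim that the $Q_j$ can be chosen so that
$$\max_{\xi,j}|A_{\xi j}|\le p^2,\qquad\|A\|_2\le2p^2\sqrt J.\tag{13}$$
Choose them independently and uniformly. Polynomials of degree at most $p-2$ interpolate any values on $p-1$ points. So the entries of $c_j$ are $(p-1)$-wise independent, symmetric, and bounded by $p/2$. Expanding the even moment and comparing with Gaussian moments,
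$$\mathbb E(Hc_j)_\xi^{p-1}\le(p-2)!!\,(p/2)^{p-1}\le(p^{3/2}/2)^{p-1}.$$
Thus $\mathbb P[\|Hc_j\|_\infty>p^2]\le N(4p)^{-(p-1)/2}\le1/2$.

Condition each $c_j$ on the complementary event. The columns remain independent, with $\mathbb Ec_jc_j^\top\preceq p^2I$ and $\|c_j\|_2^2\le p^2N$. By (F6),
$$\mathbb E\|A\|_2^2\le2p^2J+p^2N\ln N\le3p^4J.$$
This proves (13).

**The network.** Let $g_i\in\{0,1\}^N$ indicate the frequencies $\xi$ with $\langle\xi,t_i\rangle\ne0$. With $\mathbf e_j$ the standard basis of $\mathbb R^J$, the inputs are
$$x_{ji}=(\mathbf e_j,\ g_i/\sqrt N,\ 1)\in\mathbb R^{J+N+1},\qquad\|x_{ji}\|_2\le2.$$
Define
$$W_1(x',x'',x''')=\big(Ax'-p^2\sqrt Nx'',\ -Ax'-p^2\sqrt Nx'',\ \sqrt Nx'''\big).$$
By (13), $\|W_1\|_2\le5p^2\sqrt J$. Write $(z^+,z^-,z^0)=\phi(W_1x_{ji})$. Then $z^0=\sqrt N$. By (13) again, $z^+-z^-$ is $Hc_j$ with the coordinates marked by $g_i$ set to zero.

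Summing row $\xi$ of $H$ along lines of direction $t_i$ multiplies it by $p$ if $\langle\xi,t_i\rangle=0$, and annihilates it otherwise. Therefore
$$S_a:=\big(pH^\top(z^+-z^-)\big)_a=\sum_{\lambda\in\mathbb F_p}c_j(a+\lambda t_i).$$
This is an integer of absolute value at most $p^2/2$. By (12), it is divisible by $p$ exactly when $y_{ji}=1$.

Define $\chi$ on the integers in $(-p^2,p^2]$ to be $1$ at multiples of $p$ and $-1$ elsewhere. Set $\chi(-p^2)=0$ and interpolate linearly. On this interval,
$$\chi(S)=\sum_{b=-p^2}^{p^2-1}\omega_b\,\phi(S-b),\qquad|\omega_b|\le4.$$
Let $W_2$ have one row for each pair $(a,b)$, computing $S_a-bz^0/\sqrt N$. Let $W_3$ give that unit the weight $\omega_b/N$. Then
$$\|W_2\|_2\le2p^2+\sqrt2p^3\le2p^3,\qquad\|W_3\|_2\le6p/\sqrt N.$$
The output at $x_{ji}$ is $N^{-1}\sum_a\chi(S_a)=y_{ji}$.

Divide the inputs by $2$ and each matrix by its stated norm bound. The margin becomes $\sqrt{N/J}/(120p^6)\ge\varepsilon$. The hidden widths are $2N+1$ and $2p^2N$, both at most $R$, and $d\le3J\le R/\varepsilon^2$. By (11), the number of points is
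$$JD\ge\frac{cN^2}{p^{13}k^k\varepsilon^2}\ge\frac{R^2}{\zeta\varepsilon^2}.$$
This proves (a).

**The statistical consequence.** Keep $M=\min\{m,JD\}$ of the points. Let the input be uniform on them and the label an independent fair sign. Every classifier then has robust error at least $1/2$. Let $Z_j$ be the sum of the training labels at the $j$th point. Use (a) to fit the signs of the $Z_j$, breaking ties arbitrarily.

At a correctly fitted example, the noisy margin is at least $\varepsilon-\|W_1v\|_2$. Since $\|W_1\|_F^2\le R$, Markov's inequality gives $\mathbb P[\|W_1v\|_2\le\varepsilon/5]\ge1/2$. By (F5), $\pi_{\varepsilon/2}<\Phi(-\varepsilon/(4\sigma))$, so $\rho_{\varepsilon/2}>r$. Consequently
$$\widehat{\mathcal L}_{\varepsilon/2,r}(\mathcal G)\le\frac12-Z,\qquad Z=\frac1{2m}\sum_{j\le M}|Z_j|.$$
We have $\mathbb EZ_j^2=m/M\ge1$ and $\mathbb EZ_j^4\le4(m/M)^2$. Hölder's inequality gives $\mathbb E|Z_j|\ge\frac12\sqrt{m/M}$, so $\mathbb EZ\ge\frac14\sqrt{M/m}$. Cauchy–Schwarz gives $\mathbb EZ^2\le M/(4m)$. By the Paley–Zygmund inequality, $Z\ge\frac18\sqrt{M/m}$ with probability at least $1/16$. This proves (b). $\square$
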